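# Convergent Resource Allocation for Selfish User Association in WLANs: The Scale-Invariant Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-rate WLAN, users roam toward higher throughput, and whether they ever settle depends on how the Access Points (APs) divide their airtime. We determine which schedulers make them settle in every interference-free network. We consider schedulers that depend only on the data rates in the cell, use all the airtime, starve nobody and are scale invariant. Those under which every sequence of improving handovers is finite form a one-parameter family, which contains time-based and throughput-based fairness. Mixing any two members can create cycles. This follows from an exact formula for the least hysteresis margin that makes an arbitrary set of scale-invariant rules converge. We also settle the existence question for Nash bargaining over throughputs with a common smooth utility satisfying concavity and Inada conditions. A Nash stable association exists in every network only for the $\alpha$-fair schedulers with $\alpha=1$ and $\alpha=2$. For every $\alpha>1$, a member of the convergent family has a stable association within a factor $e$ of the network-wide $\alpha$-fair optimum.

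**Index Terms:** Game theory, user association, scheduling, Nash bargaining, stability, 802.11.

## I. Introduction

In a dense IEEE 802.11 deployment, a device is covered by several APs at different physical data rates. Its throughput depends on the AP it selects, on its peers in the cell and on the resource allocation scheme. The standard MAC protocol roughly equalizes the throughputs in a cell, so one slow user slows down all the others. This is the 802.11 *anomaly* [3]. The usual remedies equalize airtimes or maximize a sum of utilities, as in $\alpha$-fairness [4].

Such schemes are designed for a single cell, but they also define the game that users play between cells. Touati, El-Azouzi, Coupechoux, Altman and Kelif [1] asked how resource allocation and selfish association interact: whether stable associations always exist, how to reach them without coordination, and how to make them efficient. In their model, APs may reject users and each cell divides a transferable worth. A theorem of Pycia [2] then shows that, under regularity conditions, every Nash bargaining division guarantees a core stable association.

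We take up the same questions for open APs. A user hands over whenever its own throughput increases, and needs nobody's consent. Airtime is converted into throughput at a rate that depends on both the user and the AP. Pycia's theorem does not apply here, and the answers are quite different. Only two regular Nash bargaining schedulers guarantee that a stable association exists. Among scale-invariant schedulers, convergence is guaranteed exactly by another family, which we call the *balanced schedulers*.

### A. Related Work

Convergence is known for particular rules. Throughput-based fairness gives the load balancing game on unrelated machines, which has a lexicographic potential [7]. Time-based fairness has a logarithmic potential [8], and the $2$-fair scheduler is covered by the quadratic potential of [9]. Aryafar et al. [5] prove convergence for each of two classes of access technologies. They exhibit a cycle when the classes are mixed and give sufficient hysteresis policies. Monsef et al. [6] show that generic priority weights can oscillate, while several classes of weights converge. To our knowledge, the set of all convergent schedulers had not been determined.

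Characterizations are available in neighboring models, for cost sharing rules [12], [13] and for the cost functions of weighted congestion games [9]–[11]. There, a player may use several resources and adds up their payoffs, and the counterexamples rely on this addition. A mobile user selects a single AP, so its preferences supply no additive structure. The closest existence results are those of Siialov, Suzdaltsev and Zhukov [14], on a class of congestion games that includes $\alpha$-fair association. They prove existence with two resources under a monotonicity assumption, and give examples without equilibrium in which every player uses one resource. Our Theorem 4 decides every exponent $\alpha>0$, and also treats utilities that are not powers.

Association can also be stabilized through taxes or virtual payoffs [1], [15], [16]. Balanced schedulers act on the airtime itself. Their construction is the egalitarian solution of Kalai and Samet [17], in the potential form of Hart and Mas-Colell [18], applied to a power of the throughput. Kollias and Roughgarden [19] use the Shapley value in a similar way to restore equilibria in weighted congestion games. Our main contribution is the converse, that no other scale-invariant scheduler converges.

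Three proof devices are borrowed. The duality in Theorem 2 is that of finite measurement theory [21]. The passage from power mean inequalities to polynomials with nonnegative coefficients also appears in catalytic majorization [23]. Theorem 5(i) uses the potential method of [24].

### B. Contributions

- For any set of scale-invariant rules, we give the exact hysteresis margin needed for convergence (Theorem 1). For arbitrary rules with finitely many data rates and finite quotas, convergence in all networks is decided by one linear program (Theorem 2).
- A set of scale-invariant schedulers is convergent if and only if it consists of a single balanced scheduler (Theorem 3). Only time-based fairness remains convergent under all taxes on the cell size (Corollary 1).
- Among the Nash bargaining schedulers with a common regular utility, exactly two guarantee a stable association (Theorem 4).
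- For $\alpha>1$, the stable associations of the balanced scheduler approximate the $\alpha$-fair optimum within factors that do not depend on the network (Theorem 5).

Section II gives the system model and Section III formulates the game. Sections IV and V treat convergence and existence. Section VI presents the resulting mechanism, Section VII a numerical example, and Section VIII concludes. Proofs are in the Appendix.

## II. System Model

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $\mathcal W$, $\mathcal F$ | users, APs | $\mu$ | association |
| $\theta_{if}$ | data rate of $i$ at $f$ | $S$ | composition of a cell |
| $x_i(S)$ | throughput of $i$ in $S$ | $\mathcal R$ | set of rules |
| $\eta$ | hysteresis margin | $M_q$ | power mean of order $q$ |
| $U_\alpha$ | $\alpha$-fair utility | $B^\alpha$ | balanced scheduler |

*Table I: Notations.*

A network has a finite set $\mathcal W$ of users, a finite set $\mathcal F$ of APs and data rates $\theta_{if}\ge0$. User $i$ is covered by $f$ if $\theta_{if}>0$. The rate matrix is arbitrary and, as in [1], cells do not interfere. An *association* $\mu$ assigns every user to an AP that covers it. A user covered by a single AP is called *fixed*.

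The *composition* of a cell is the multiset $S$ of the data rates of its users. We write $i\in S$ for a member, $\theta_i$ for its rate, and $S-i$ for the composition without it.

**Definition 1 (Rule).** A *rule* $x$ specifies a set of admissible compositions, closed under removal of members, and a throughput $x_i(S)>0$ for each member of each admissible $S$. Members with equal rates get equal throughputs. The rule is *scale invariant* if, for every admissible $S$ and every $\lambda>0$, the composition $\lambda S$ is admissible and $x_i(\lambda S)=\lambda x_i(S)$.

A rule may include overheads, collisions, quotas and taxes. Scale invariance says that it does not depend on the unit in which rates are measured. We assume neither continuity nor monotonicity.

**Definition 2 (Scheduler).** A *scheduler* is a rule that admits all compositions and uses all the airtime:
$$\sum_{i\in S}x_i(S)/\theta_i=1\qquad(S\ne\emptyset).$$

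Let $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for real $\alpha\neq1$, and $U_1=\log$. For $\alpha>0$, the *$\alpha$-fair scheduler* maximizes $\sum_iU_\alpha(x_i)$ in the cell. It is given by
$$x_i(S)=\theta_i\frac{w_i}{W(S)},\qquad w_i=\theta_i^{1/\alpha-1},\qquad W(S)=\sum_{j\in S}w_j.\tag{1}$$
The case $\alpha=1$ is time-based fairness. The limit $\alpha=\infty$ is throughput-based fairness, $x_i(S)=1/\sum_j\theta_j^{-1}$, which models the 802.11 MAC without overheads.

## III. Association Game Formulation

Let $\mathcal R$ be a nonempty set of rules. In an *$\mathcal R$-network*, every AP runs a rule of $\mathcal R$, and only associations with admissible compositions are allowed.

**Definition 3 (Stability and convergence).** Let $\eta\ge1$. An *$\eta$-handover* moves one user to another AP, where its throughput is more than $\eta$ times its previous throughput. An association is *stable* if it admits no $1$-handover. The set $\mathcal R$ is *$\eta$-convergent* if no $\mathcal R$-network has an infinite sequence of $\eta$-handovers. It is *convergent* if it is $1$-convergent.

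Stable associations are the pure Nash equilibria. Convergence is the finite improvement property [20], required in every network. We first reduce it to a property of single cells.

**Definition 4 (Tour).** A *tour* of a rule $x$ is a sequence $S_0,S_1,\dots,S_\ell=S_0$ of admissible compositions, with $\ell>0$, in which each step adds one member (an *arrival*) or removes one (a *departure*). The *value* of a step between $S-i$ and $S$ is $x_i(S)$. We denote by $A(T)$ and $D(T)$ the multisets of arrival and departure values of a tour $T$. They have the same cardinality.

**Lemma 1.** *A set of rules $\mathcal R$ fails to be $\eta$-convergent if and only if there is a nonempty finite list of tours of its rules, with a bijection from the departures of the list to its arrivals, such that each arrival has more than $\eta$ times the value of the corresponding departure.*

*Proof.* See Appendix A.

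## IV. Convergence to Stable Structures

### A. General Rules

For positive numbers $y_1,\dots,y_n$, let $M_q=(\frac1n\sum_jy_j^q)^{1/q}$. The cases $q=-\infty,0,+\infty$ are the minimum, the geometric mean and the maximum. The mean $M_q$ is continuous in $q\in[-\infty,+\infty]$.

**Theorem 1.** *A set $\mathcal R$ of scale-invariant rules is $\eta$-convergent if and only if there is one exponent $q\in[-\infty,+\infty]$ such that*
$$M_q(A(T))\le\eta\,M_q(D(T))\quad\text{for every tour $T$ of every rule of $\mathcal R$.}\tag{2}$$
*Equivalently, $\mathcal R$ is $\eta$-convergent exactly when*
$$\eta\ \ge\ \min_{q\in[-\infty,+\infty]}\ \sup_T\ \frac{M_q(A(T))}{M_q(D(T))}.$$

*Proof.* See Appendix B.

Reversing a tour exchanges its arrivals and departures. For $\eta=1$, condition (2) therefore becomes
$$M_q(A(T))=M_q(D(T))\quad\text{for every tour }T.\tag{3}$$

The 802.11 MAC with its overheads is not scale invariant. With a finite set of data rates and finite quotas, however, it is described by a finite table, and the next result applies. A *link* is a triple $e=(x,S,i)$ with $x\in\mathcal R$, $S$ admissible and $i\in S$. Its value is $\mathrm{val}(e)=x_i(S)$. Given numbers $P(x,S)$, let $\partial P(e)=P(x,S)-P(x,S-i)$.

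**Theorem 2.** *Let $\mathcal R$ be a finite set of rules, each with finitely many admissible compositions. Then $\mathcal R$ is $\eta$-convergent if and only if there are real numbers $P(x,S)$ such that, for all links $e$ and $e'$,*
$$\mathrm{val}(e')>\eta\,\mathrm{val}(e)\ \Longrightarrow\ \partial P(e')\ge\partial P(e)+1.\tag{4}$$

*Proof.* See Appendix C.

This linear program has size polynomial in the tables, and it decides convergence for networks of all sizes at once.

### B. Schedulers

**Proposition 1.** *For every real $\alpha$ there is exactly one scheduler for which some function $P$ on compositions satisfies*
$$U_\alpha(x_i(S))=P(S)-P(S-i)\quad\text{for all $S$ and all }i\in S.\tag{5}$$
*It is scale invariant. These schedulers are pairwise distinct, and none is throughput-based fairness.*

*Proof.* See Appendix D.

**Definition 5 (Balanced scheduler).** For real $\alpha$, $B^\alpha$ is the scheduler of Proposition 1. We let $B^\infty$ be throughput-based fairness.

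Under (5), peer effects are reciprocal: the loss of utility $U_\alpha$ that $i$ inflicts on $j$ equals the loss that $j$ inflicts on $i$. Two members are familiar. Taking $P(S)=\sum_i\log\theta_i-\log(|S|!)$ shows that $B^1$ is time-based fairness. Taking $P(S)=-\frac12\big(W(S)^2+\sum_iw_i^2\big)$, with $w_i=\theta_i^{-1/2}$, shows that $B^2$ is the $2$-fair scheduler.

**Theorem 3.** *A nonempty set of scale-invariant schedulers is convergent if and only if it equals $\{B^\alpha\}$ for some $\alpha\in(-\infty,+\infty]$.*

*Proof.* See Appendix E.

In particular, the cycles found in [5] for a mixture of two technologies occur for every pair of distinct scale-invariant schedulers.

The tax rates of [1] multiply the worth of a cell by a function of its size. Such a control leaves only one convergent choice.

**Corollary 1.** *Let $x$ be a scale-invariant scheduler. The set of all rules $c(|S|)\,x_i(S)$, with $c:\mathbb N\to(0,1]$, is convergent if and only if $x$ is time-based fairness.*

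*Proof.* See Appendix E.

## V. Existence of Stable Structures under Nash Bargaining

A scheduler that allows cycles might still guarantee a stable association. We show that this never happens for regular Nash bargaining.

**Definition 6 (Nash bargaining scheduler).** A function $U:(0,\infty)\to\mathbb R$ is *regular* if it is of class $C^3$, with $U'>0$, $U''<0$ and $U'(0^+)=\infty$. Its *Nash bargaining scheduler* maximizes $\sum_{i\in S}U(x_i)$ subject to $\sum_{i\in S}x_i/\theta_i\le1$.

This maximizes the Nash product $\prod_iu(x_i)$ of the strictly log-concave utility $u=e^U$. The condition at $0$ is the requirement of [1], [2] that the fear of ruin $u/u'$ vanish there. Scale invariance is not assumed.

**Theorem 4.** *Let $U$ be regular, and let all APs run its Nash bargaining scheduler. The following are equivalent:*

*(i) every network has a stable association;*

*(ii) the scheduler is convergent;*

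*(iii) $U(x)=a\log x+b$ or $U(x)=-a/x+b$, with $a>0$.*

*If (iii) fails, there is a network without a stable association in which every user is covered by at most two APs.*

*Proof.* See Appendix F.

Together with the convergence of $B^\infty$, this shows that for $0<\alpha\le\infty$ the $\alpha$-fair scheduler guarantees a stable association exactly when $\alpha\in\{1,2,\infty\}$. These are also the only values for which it is balanced.

## VI. Mechanism for Efficient Association

Consider an operator with an $\alpha$-fair objective, $1<\alpha<\infty$. Unless $\alpha=2$, optimizing this objective in each cell can destroy all stable associations. The operator can instead start from any association $\mu_0$, such as the output of a load balancing scheme, run $B^\alpha$ at every AP, and let the users roam. No user is rejected and no airtime is wasted.

We measure performance by the mean $M_{1-\alpha}$ of the throughputs of all users, which is the $\alpha$-fair objective expressed as a throughput. Let $\mathcal T(\mu)$ be this mean under $B^\alpha$. Let $\mathcal T^*(\mu)$ be its maximum over all divisions of the airtime in the cells of $\mu$.

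**Theorem 5.** *Let $1<\alpha<\infty$, and let all APs run $B^\alpha$.*

*(i) Every maximal sequence of $1$-handovers from $\mu_0$ ends in a stable association $\mu$ with*
$$\mathcal T(\mu)\ge\alpha^{-1/(\alpha-1)}\,\mathcal T^*(\mu_0)\ge\mathcal T^*(\mu_0)/e.$$
*In particular, some stable association is within a factor $e$ of the joint optimum over association and airtime.*

*(ii) Every stable association $\mu$ satisfies $\mathcal T(\mu)\ge(3\alpha)^{-\alpha/(\alpha-1)}\max_\nu\mathcal T^*(\nu)$.*

*Proof.* See Appendix G.

An AP computes $B^\alpha$ by solving one monotone scalar equation per sub-composition (Appendix D). With $n$ users and a set $\Theta$ of data rates, there are at most $(n+1)^{|\Theta|}$ such equations. They can be tabulated in advance.

## VII. Numerical Example

Table II shows a cell of two users with data rates 54 and 6 Mbit/s. For finite $\alpha$, the balanced allocation solves $U_\alpha(x_1)-U_\alpha(x_2)=U_\alpha(54)-U_\alpha(6)$ and $x_1/54+x_2/6=1$.

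| | $B^0$ | $B^1$ | $B^2$ | $3$-fair | $B^3$ | $B^\infty$ |
|---|---|---|---|---|---|---|
| Fast user | 48.6 | 27 | 13.5 | 10.1 | 9.0 | 5.4 |
| Slow user | 0.6 | 3 | 4.5 | 4.9 | 5.0 | 5.4 |

*Table II: Throughputs in Mbit/s, rounded to one decimal.*

The parameter $\alpha$ sets how much of the anomaly is kept. The $3$-fair scheduler and $B^3$ give similar allocations in this cell. The first has networks with no stable association, while the second converges in every network.

## VIII. Conclusion

We have determined all scale-invariant schedulers under which selfish association always converges, and all Nash bargaining schedulers with a common regular utility under which a stable association always exists.

Three limits should be noted. The cycles behind Theorems 1–3 consist of improving handovers, which need not be best responses. The necessity parts of Theorems 1, 3 and 4 use unrestricted data rates. Finally, we do not know whether some scale-invariant scheduler outside the balanced family guarantees existence without convergence.

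## Appendix: Proofs

### A. Proof of Lemma 1

An infinite sequence of $\eta$-handovers in a finite network repeats an association. Between the two occurrences, every AP that is involved follows a tour, and the handovers provide the bijection.

Conversely, suppose that a list and a bijection are given. We build a network in which copies of the tours run forever.

*Visits.* Consider a tour $T=(S_j)_{j\in\mathbb Z_\ell}$, where step $j$ leads from $S_j$ to $S_{j+1}$. For each rate $\theta$, read $T$ cyclically from a position where the multiplicity of $\theta$ is smallest. Pair each departure of rate $\theta$ with the latest unpaired arrival of rate $\theta$. This pairs all the steps.

Call each pair $v$ a *visit*, and let $\theta(v)$ be its rate. A visit is *open* at the positions that come after its arrival step and before its departure step. Each $S_j$ then consists of a multiset $S_T^{\min}$, independent of $j$, together with the rates of the visits open at $j$.

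Label all the visits of the list by the elements of $\mathbb Z_V$, where $V$ is their number. Let $v^+$ be the visit whose arrival corresponds to the departure of $v$ under the bijection. The map $v\mapsto v^+$ is a permutation.

*The network.* Create an AP $(T,j,g)$ for each tour $T$ of the list, each position $j$ of $T$ and each $g\in\mathbb Z_V$. It runs the rule of $T$ and has fixed users of composition $S_T^{\min}$.

Every other user has a *color* $c\in\mathbb Z_V$. Its data rate at $(T,j,g)$ is $\theta(g-c)$ if the visit $g-c$ belongs to $T$, and $0$ otherwise. We create these users so that the following holds for $r=0$:

$(*_r)$ Besides its fixed users, AP $(T,j,g)$ holds exactly one user of color $g-v$ for each visit $v$ of $T$ open at position $j+r$, and nobody else.

*One round.* Under $(*_r)$, AP $(T,j,g)$ has composition $S_{j+r}$. We say that step $j+r$ is *due* there. Fix a visit $v$ and a color $c$. The departure of $v$ is due at exactly one AP with last coordinate $c+v$, and this AP holds a user of color $c$. The arrival of $v^+$ is due at exactly one AP with last coordinate $c+v^+$, where this user has rate $\theta(v^+)$. Move the user from the first AP to the second.

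Exactly one step is due at each AP. Hence, as $(v,c)$ varies, every AP takes part in exactly one move, and the moves can be made one after another without affecting each other. Each replaces the value of a departure by the value of the corresponding arrival, so it is an $\eta$-handover. After these moves $(*_{r+1})$ holds, and the process continues forever. ∎

### B. Proof of Theorem 1

We use Pólya's theorem [22]: if a homogeneous polynomial $F(s,t)$ is positive on the segment $\Sigma=\{s,t\ge0,\ s+t=1\}$, then $(s+t)^MF$ has positive coefficients for all large $M$.

**Lemma 2.** *Let $G_1,\dots,G_J$ be Laurent polynomials with integer coefficients such that $\max_kG_k(z)>0$ for all $z>0$. Then there are Laurent polynomials $N_k$ with nonnegative integer coefficients such that $\sum_kN_kG_k$ is nonzero and has nonnegative coefficients.*

*Proof.* Discard the $G_k$ that are zero. After multiplication by a power of $z$, each $G_k$ is a polynomial of some degree $n_k$ with a nonzero constant term. Some constant term is positive, since otherwise all the $G_k$ would be negative near $0$. Likewise, some leading coefficient is positive. The forms $g_k(s,t)=s^{n_k}G_k(t/s)$ therefore satisfy $\max_kg_k>0$ on all of $\Sigma$. Writing $g_k^+=\max(g_k,0)$, we get $\sum_kg_k^+g_k>0$ on $\Sigma$.

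The Bernstein forms
$$b_k(s,t)=\sum_{j=0}^Ng_k^+\!\Big(1-\frac jN,\frac jN\Big)\binom Njs^{N-j}t^j$$
have nonnegative rational coefficients and converge uniformly to $g_k^+$ on $\Sigma$ as $N\to\infty$. Let $n=\max_kn_k$. For large $N$, the form $F=\sum_k(s+t)^{n-n_k}b_kg_k$ is positive on $\Sigma$. Apply Pólya's theorem, set $(s,t)=(1,z)$ and clear denominators. ∎

*Sufficiency of (2).* Suppose that a list as in Lemma 1 exists, and let $A$ and $D$ be all its arrival and departure values. The bijection gives $M_q(A)>\eta M_q(D)$, also for $q=\pm\infty$. On the other hand, $M_q(A)$ and $M_q(D)$ are weighted power means of the numbers $M_q(A(T))$ and $M_q(D(T))$, with the same weights $|A(T)|=|D(T)|$. So (2) gives $M_q(A)\le\eta M_q(D)$, a contradiction.

*Necessity of (2).* Suppose that for every $q$ some tour violates (2). By continuity and compactness of $[-\infty,+\infty]$, there are tours $T_1,\dots,T_J$ and a number $\rho>1$ such that for every $q$, some $k$ satisfies
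$$M_q(A(T_k))>\eta\rho^2M_q(D(T_k)).\tag{6}$$

Give an arrival of value $y$ the integer level $a=\lfloor\log_\rho y\rfloor$, so that $y/\rho<\rho^a\le y$. Give a departure of value $y$ the level $d=\lfloor\log_\rho(\eta y)\rfloor+1$, so that $\eta y<\rho^d\le\rho\eta y$. By (6), the mean $M_q$ of the numbers $\rho^a$ of $T_k$ exceeds that of its numbers $\rho^d$.

Counting over the steps of $T_k$, define
$$G_k(z)=\sum_{h\in\mathbb Z}\big(\#\{a>h\}-\#\{d>h\}\big)z^h.$$
The sum is finite because arrivals and departures are equally numerous. We have
$$(z-1)G_k(z)=\sum z^a-\sum z^d,\qquad G_k(1)=\sum a-\sum d.$$
For real $q$, whether positive, negative or zero, the comparison of the means says exactly that $G_k(\rho^q)>0$. So Lemma 2 applies.

Write $N_k=\sum_hN_{k,h}z^h$. Form the list that contains $N_{k,h}$ copies of $T_k$ with all rates multiplied by $\rho^h$. By scale invariance these copies are tours, and their levels are those of $T_k$ increased by $h$. The polynomial of the whole list is thus $\sum_kN_kG_k$. The list is nonempty and satisfies $\#\{a>h\}\ge\#\{d>h\}$ for every $h$.

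Pair its arrivals and departures in decreasing order of level. Then $a\ge d$ in every pair, so the arrival value is at least $\rho^d$, which exceeds $\eta$ times the departure value. By Lemma 1, $\mathcal R$ is not $\eta$-convergent.

Finally, the supremum in the theorem is lower semicontinuous in $q$, so its minimum, possibly infinite, is attained. ∎

### C. Proof of Theorem 2

If (4) holds, every $\eta$-handover increases the sum of $P$ over the cells, so no association is repeated.

If (4) is infeasible, Farkas' lemma gives nonnegative multipliers on its constraints, not all zero, for which the corresponding combination of the linear forms $\partial P(e')-\partial P(e)$ vanishes identically. The system has integer coefficients, so the multipliers can be taken to be integers.

Take each pair $(e,e')$ with its multiplicity. Orient $e'$ as an arrival and $e$ as a departure. In the resulting directed multigraph on the pairs $(x,S)$, the coefficient of $P(x,S)$ is the indegree minus the outdegree, and it is zero. The multigraph therefore decomposes into tours. The pairs $(e,e')$ form the bijection required by Lemma 1. ∎

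### D. Proof of Proposition 1

Normalize $P(\emptyset)=0$ and proceed by induction on $|S|$. For $\alpha=1$, the airtime constraint $\sum_ie^{P(S)-P(S-i)}/\theta_i=1$ determines $P(S)$.

For $q=1-\alpha\neq0$, put $Q=qP$, so that $x_i(S)^q=Q(S)-Q(S-i)$. We must solve
$$\sum_{i\in S}\frac{(Q(S)-Q(S-i))^{1/q}}{\theta_i}=1,\qquad Q(S)>\max_iQ(S-i).\tag{7}$$
If $q<0$, the left side decreases continuously from $\infty$ to $0$ as $Q(S)$ grows.

If $q>0$, it increases continuously to $\infty$, and we check that it starts below $1$. This is clear if $|S|=1$. Otherwise, let $j$ attain the maximum in (7). At $Q(S)=Q(S-j)$, the term $j$ vanishes. For $i\ne j$, we have
$$Q(S-j)-Q(S-i)<Q(S-j)-Q(S-i-j)=x_i(S-j)^q.$$
The sum is thus less than $\sum_{i\ne j}x_i(S-j)/\theta_i=1$.

In both cases (7) has exactly one solution. The scheduler $x_i(\lambda S)/\lambda$ also satisfies a relation of the form (5), so uniqueness gives scale invariance.

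Now let $S=\{1,2\}$ with $\theta_1>\theta_2$. By (5),
$$\int_{x_1}^{\theta_1}s^{-\alpha}\,ds=\int_{x_2}^{\theta_2}s^{-\alpha}\,ds.$$
Hence $x_1>x_2$, which excludes throughput-based fairness. The function $\phi=\mathbf 1_{[x_1,\theta_1]}-\mathbf 1_{[x_2,\theta_2]}$ is nonpositive below some point $s_0$ and nonnegative above it. So $\int\phi(s)(s/s_0)^{-\beta}ds$ is strictly decreasing in $\beta$, and it vanishes only at $\beta=\alpha$. The scheduler thus determines $\alpha$. ∎

### E. Proofs of Theorem 3 and Corollary 1

*Sufficiency.* For finite $\alpha$, (5) shows that every $1$-handover increases the sum of $P$ over the cells. For $B^\infty$, call $\sum_j\theta_j^{-1}$ the load of a cell. After a $1$-handover, both affected loads are below the former load of the cell that was left. The vector of loads, sorted in decreasing order, thus decreases lexicographically [7].

*Necessity.* By Theorem 1, a single exponent $q$ satisfies (3) for all the schedulers of the set. Let $x$ be one of them.

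If $q$ is finite, let $\alpha=1-q$. Along a walk through compositions, add $U_\alpha$ of each arrival value and subtract $U_\alpha$ of each departure value. By (3), the total is zero on every tour. The total along a walk from $\emptyset$ to $S$ is therefore a function $P(S)$ of $S$ alone, and it satisfies (5). So $x=B^\alpha$.

For infinite $q$, consider the tour $S-i-j,\ S-j,\ S,\ S-i,\ S-i-j$, for which
$$A=\{x_i(S-j),\,x_j(S)\},\qquad D=\{x_i(S),\,x_j(S-i)\}.\tag{8}$$
If $S=\{i,j\}$ and $\theta_i>\theta_j$, then $\max A=\theta_i>\max D$, because $j$ receives some airtime. So $q\neq+\infty$.

Let $q=-\infty$. We show by induction on $|S|$ that $x=B^\infty$. This is clear for one user. For $|S|\ge2$, let $i$ have the smallest throughput in $S$. The airtime constraint gives $x_i(S)\le1/\sum_{k\in S}\theta_k^{-1}$. By induction, $x_i(S)$ is then smaller than both $x_i(S-j)$ and $x_j(S-i)$, for every $j\ne i$. The equality $\min A=\min D$ in (8) forces $x_j(S)=x_i(S)$.

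In all cases $q$ determines $x$, so the set has a single element. ∎

*Proof of Corollary 1.* For time-based fairness with tax $c$, the logarithm of the throughput of $i$ is $P_c(S)-P_c(S-i)$, where
$$P_c(S)=\sum_{j\in S}\log\theta_j+\sum_{k=1}^{|S|}\log\frac{c(k)}k.$$
This gives convergence, even when the APs use different taxes.

Conversely, let $q$ satisfy (3) for all taxes. Apply (8) to $S=\{i,j\}$ with $\theta_i>\theta_j$, $c(2)=1$ and $c(1)=t$. For all $t\in(0,1]$,
$$M_q\big(t\theta_i,\,x_j(S)\big)=M_q\big(x_i(S),\,t\theta_j\big).$$
This fails for $q=+\infty$ at $t=1$, and for $q=-\infty$ when $t$ is small. For finite $q\ne0$, it would make $t^q(\theta_i^q-\theta_j^q)$ constant in $t$. Hence $q=0$. The argument above, applied with $c\equiv1$, gives $x=B^1$. ∎

### F. Proof of Theorem 4

The utilities in (iii) give $B^1$ and $B^2$, so (iii) implies (ii). Clearly (ii) implies (i). We now assume that (iii) fails and build a network with no stable association.

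**Step 1: Costs and prices.** Call $y=\log U'(x)$ the *cost* of the throughput $x$. Users prefer low costs, and costs range over an open interval $Y$ that is unbounded above. The inverse map $x=\xi(y)$ is a $C^2$ bijection from $Y$ onto $(0,\infty)$, with $\xi'<0$ and $\xi(+\infty)=0$. Let $m(y)=e^y\xi(y)$.

By the optimality conditions, the costs in a nonempty composition $S$ are $y_i=\pi(S)-\log\theta_i$, where the *price* $\pi(S)$ is the unique root of
$$\sum_{i\in S}\xi(\pi-\log\theta_i)/\theta_i=1.\tag{9}$$
The price is continuous in the rates, and it increases strictly when a user is added. Equation (9) can be written $\sum_im(y_i)=e^\pi$. Hence any finite multiset of costs in $Y$ is realized by a composition: take $\pi=\log\sum_im(y_i)$ and $\theta_i=e^{\pi-y_i}$.

The cost of a user *at* an AP means the cost that it has there, or would have after moving there.

**Step 2: Relays and triangles.** A *relay* is an AP with some fixed users and two designated users, the *input* and the *output*. Each of the two has an interval, which runs from its cost without the other to its cost with the other.

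For intervals $I$ and $J$, write $I\triangleright J$ if there is a chain of $n\ge1$ relays, with input intervals $J_k^{\rm in}$ and output intervals $J_k^{\rm out}$, that has the following property. In each of the pairs
$$(I,J_1^{\rm in}),\ (J_1^{\rm out},J_2^{\rm in}),\ \dots,\ (J_n^{\rm out},J),\tag{10}$$
the two intervals have the same upper end and the second is strictly shorter. The relation $\triangleright$ is transitive.

A *triangle* is an AP with some fixed users and three designated users $1,2,3$ such that $\pi_{12}>\pi_{13}>\pi_{23}$. Here $\pi_{ij}$ is the price when exactly $i$ and $j$ join the fixed users. Its intervals are
$$I_1=[\pi_{13},\pi_{12}]-\log\theta_1,\quad I_2=[\pi_{23},\pi_{12}]-\log\theta_2,\quad I_3=[\pi_{23},\pi_{13}]-\log\theta_3.$$

**Lemma 3.** *If two triangles $H$ and $H'$ satisfy*
$$I_1\triangleright I_3',\qquad I_3\triangleright I_1',\qquad I_2'\triangleright I_2,\tag{11}$$
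*then some network, in which every user is covered by at most two APs, has no stable association.*

*Proof.* Take $H$, $H'$ and three disjoint chains witnessing (11). Perturb each relay so that, in its full composition, the cost of the input decreases by $\varepsilon$, the cost of the output increases by $\varepsilon$, and the other costs are unchanged. Step 1 allows this, and the lower ends of the intervals vary continuously. For small $\varepsilon>0$, the second interval of each pair in (10) lies in the interior of the first.

For each pair, create one user that plays both roles and is covered by those two APs only. Call the first AP its *upstream* AP and the second its *downstream* AP. Suppose that an association is stable.

Consider a user whose two APs are relays. Its downstream cost is strictly inside its upstream interval. Its upstream cost is the upper end of that interval if the previous user of the chain is downstream, and the lower end otherwise. So it is downstream exactly when the previous user is.

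It follows that, if the first user of a chain is downstream, the last user has an upstream cost strictly above its triangle interval. We then call the last user *pushed*. Otherwise its upstream cost is strictly below that interval, and we call it *pulled*.

The first users of the chains are $1$, $3$ and $2'$. Their relay costs are strictly inside their triangle intervals. By monotonicity of prices, the cost of $1$ at $H$ is at least the upper end of $I_1$ if $2$ is present, and at most its lower end otherwise. The same comparison applies to $3$ and $2'$. Thus:

- $1$ is at $H$ if and only if $2$ is not;
- $3$ is at $H$ if and only if $1$ is not;
- $2'$ is at $H'$ if and only if $1'$ is not.

*Suppose that $2$ is at $H$.* Then $1$ is absent and $3$ is present, so $3'$ is pushed and $1'$ is pulled. Assume that $1'$ is at $H'$. Then $2'$ is absent, so the cost of $3'$ at $H'$ is the upper end of $I_3'$, and $3'$ is present. The cost of $1'$ is then the lower end of $I_1'$, and $1'$ would leave. Hence $1'$ is absent, $2'$ is present, and $2$ is pulled. But the cost of $2$ at $H$ is the lower end of $I_2$, so $2$ would leave.

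*Suppose that $2$ is not at $H$.* Then $1$ is present and $3$ is absent, so $3'$ is pulled and $1'$ is pushed. Assume that $1'$ is not at $H'$. Then $2'$ is present, so the cost of $3'$ at $H'$ is the lower end of $I_3'$, and $3'$ is absent. The cost of $1'$ at $H'$ is then the upper end of $I_1'$, and $1'$ would enter. Hence $1'$ is present, $2'$ is absent, and $2$ is pushed. But the cost of $2$ at $H$ is the upper end of $I_2$, so $2$ would enter.

Both cases contradict stability. ∎

It remains to find triangles satisfying (11). Let $\sigma=-\xi''/\xi'$. If $\sigma$ is constant, then $\xi(+\infty)=0$ forces $\xi(y)=Ce^{-y/\alpha}$ with $C,\alpha>0$. In that case $U$ is an increasing affine transform of $U_\alpha$, and $\alpha\notin\{1,2\}$ because (iii) fails. We treat this case first.

**Step 3: $U=U_\alpha$ with $\alpha\notin\{1,2\}$.** By (1), $\pi=\alpha\log W$ and $m(y_i)=w_iW^{\alpha-1}$. Since $\alpha\ne1$, the function $m$ is injective, and every positive weight $w$ comes from some rate.

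For an interval $I$ with upper end $y$ and length $\Delta$, define
$$r(I)=1-e^{-\Delta/\alpha},\qquad E(I)=m(y)\,r(I).$$
If the ends of $I$ are the costs of a user of weight $w$ at total weights $W_-<W_+$, then
$$r(I)=\frac{W_+-W_-}{W_+},\qquad E(I)=w\,(W_+-W_-)\,W_+^{\alpha-2}.\tag{12}$$

We claim that $I\triangleright J$ whenever $r(I),r(J)<\frac12$ and $E(I)>E(J)$. Let $m_I$ and $m_J$ be the values of $m$ at the two upper ends. Choose $E_0$ slightly above $E(J)$, so that
$$r=E_0/m_I<r(I),\qquad r'=E_0/m_J\in\big(r(J),\tfrac12\big).$$
Define $W$ by $W^\alpha=m_Im_J/E_0$. Take a relay with an input of weight $r'W$, an output of weight $rW$ and a fixed user of weight $(1-r-r')W$. Since $r'W^\alpha=m_I$ and $rW^\alpha=m_J$, its input and output intervals have the upper ends of $I$ and $J$. By (12), their parameters are $r$ and $r'$. The first is thus shorter than $I$ and the second longer than $J$, which proves the claim.

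Now take a triangle with weights $w_1=2$, $w_2=s\in(1,2)$, $w_3=1$, and a fixed user of weight $b>0$. Its three intervals have $r<\frac12$. By (12),
$$E(I_1)=2(s-1)(b+2+s)^{\alpha-2},\qquad E(I_3)=(2-s)(b+3)^{\alpha-2},$$
$$E(I_2)=s\,(b+2+s)^{\alpha-2}=E(I_1)+\gamma E(I_3),\qquad\gamma=\Big(\frac{b+2+s}{b+3}\Big)^{\alpha-2}.$$
For each $b$, the intermediate value theorem gives an $s\in(1,2)$ with $E(I_1)=E(I_3)$. For this choice, $E(I_2)=(1+\gamma)E(I_1)$.

We have $\gamma\neq1$ because $\alpha\ne2$, while $\gamma\to1$ as $b\to\infty$. So there are two such triangles $H$ and $H'$ with $\gamma<\gamma'$. Multiplying all the weights of $H'$ by $\lambda$ multiplies its values of $E$ by $\lambda^\alpha$, and preserves $r$ and $\gamma'$. Choose $\lambda$ so that
$$\frac{1+\gamma}{1+\gamma'}<\frac{E(I_1')}{E(I_1)}<1.$$
Then $E(I_1)>E(I_3')$, $E(I_3)>E(I_1')$ and $E(I_2')>E(I_2)$. The claim gives (11).

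**Step 4: $\sigma$ is not constant.** Then $m$ is not constant either, since a constant $m$ gives $\sigma\equiv1$. Define
$$\kappa(y)=-e^y\xi'(y)>0,\qquad g_y(\Delta)=e^y\big(\xi(y-\Delta)-\xi(y)\big).$$
The function $g_y$ is increasing. As $\Delta\to0$, locally uniformly in $y$,
$$g_y(\Delta)=\kappa(y)\big(\Delta+\tfrac12\sigma(y)\Delta^2+o(\Delta^2)\big).\tag{13}$$

*Crowded relays.* Fix costs $y,\tilde y$, and a cost $b$ with $\sigma(b)\ne1$. Write $m,\kappa$ and $\tilde m,\tilde\kappa$ for the values of these functions at $y$ and $\tilde y$. Since $\kappa'(b)=\kappa(b)(1-\sigma(b))\neq0$, every large real $K$ can be written $K=N\kappa(b_K)$, with $N=\lfloor K/\kappa(b)\rfloor$ and $b_K\to b$.

Take the relay whose full composition has $N$ fixed users of cost $b_K$, an input of cost $y$ and an output of cost $\tilde y$. The length $\Delta$ of the input interval is the fall in price when the output leaves. Subtracting the two instances of (9) gives
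$$Ng_{b_K}(\Delta)+g_y(\Delta)=\tilde m.$$
By (13), as $K\to\infty$, we get $K\Delta\to\tilde m$, and then $\tilde m/\Delta=K+\kappa+\frac12\sigma(b)\tilde m+o(1)$. The length $\tilde\Delta$ of the output interval is obtained symmetrically, so
$$\frac1{m\Delta}=\frac{K+\kappa}{m\tilde m}+\frac{\sigma(b)}{2m}+o(1),\qquad\frac1{\tilde m\tilde\Delta}=\frac{K+\tilde\kappa}{m\tilde m}+\frac{\sigma(b)}{2\tilde m}+o(1).\tag{14}$$

Let $\langle y,z\rangle$ be the interval with upper end $y$ and length $1/(m(y)z)$. Put
$$c_b(y,\tilde y)=\frac{\tilde\kappa-\kappa}{m\tilde m}+\frac{\sigma(b)}2\Big(\frac1{\tilde m}-\frac1m\Big).$$
For every $\delta>0$ and all sufficiently large $z$,
$$\langle y,z\rangle\triangleright\langle\tilde y,\tilde z\rangle\quad\text{whenever }\tilde z\ge z+c_b(y,\tilde y)+\delta.\tag{15}$$
Indeed, use a single relay, with $K$ chosen so that the first expression in (14), without its error term, equals $z+\delta/2$.

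*Amplification.* The function $\sigma$ is continuous and not constant, so it takes two distinct values $\sigma(b)$ and $\sigma(b')$, both different from $1$. Choose costs $y_*$ and $y^*$ with $m(y_*)\ne m(y^*)$. After exchanging $b$ and $b'$ if necessary,
$$c_b(y_*,y^*)+c_{b'}(y^*,y_*)=\frac{\sigma(b)-\sigma(b')}2\Big(\frac1{m(y^*)}-\frac1{m(y_*)}\Big)=-3\delta$$
for some $\delta>0$. Two applications of (15) give a number $z_0>\delta$ such that $\langle y_*,z\rangle\triangleright\langle y_*,\tilde z\rangle$ whenever $z\ge z_0$ and $\tilde z\ge z-\delta$. By transitivity, this relation holds for all $z,\tilde z\ge z_0$. Applying (15) once more at each end, we obtain:

$(\dagger)$ For any two costs $y$ and $\tilde y$, we have $I\triangleright J$ for all sufficiently short intervals $I$ and $J$ of positive length with upper ends $y$ and $\tilde y$.

*A crowded triangle.* Choose costs $y_1,y_2,y_3$ whose values $m_j=m(y_j)$ satisfy $m_1>m_2>m_3$. Take a composition with $N$ fixed users of cost $b$ and users $1,2$ of costs $y_1,y_2$. Let $\pi_{12}$ be its price. For large $N$, the equation
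$$Ng_b(\Delta)+g_{y_1}(\Delta)+e^\Delta m_3=m_2$$
has a root $\Delta>0$, and $N\kappa(b)\Delta\to m_2-m_3$. Give user $3$ the rate $e^{\pi_{12}-\Delta-y_3}$. By (9), $\pi_{13}=\pi_{12}-\Delta$, and the cost of user $3$ at this price is $y_3$.

Again by (9), $\Delta'=\pi_{12}-\pi_{23}$ solves
$$Ng_b(\Delta')+g_{y_2}(\Delta')+e^{y_3+\Delta}\xi(y_3+\Delta-\Delta')=m_1.$$
The left side is increasing in $\Delta'$, and at $\Delta'=t/(N\kappa(b))$ it tends to $t+m_3$. Hence $N\kappa(b)\Delta'\to m_1-m_3$, and $0<\Delta<\Delta'$ for large $N$.

We have obtained a triangle whose intervals have upper ends $y_1,y_2,y_3$ and lengths tending to $0$. By $(\dagger)$, two copies of it satisfy (11) for large $N$. Lemma 3 completes the proof of Theorem 4. ∎

### G. Proof of Theorem 5

Let $p=\alpha-1>0$, and let $Q\ge0$ be the function of Appendix D. Write
$$u_i(S)=x_i(S)^{-p}=Q(S)-Q(S-i),\qquad R(S)=\sum_{i\in S}u_i(S).$$
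The airtime of $i$ is $a_i(S)=u_i(S)^{-1/p}/\theta_i$. By (1), the minimum of $\sum_ix_i^{-p}$ over all divisions of the airtime is $W(S)^\alpha$. In particular, $W(S)^\alpha\le R(S)$. For distinct members $i$ and $j$, let $\delta_{ij}(S)=u_i(S)-u_i(S-j)$, which is symmetric in $i$ and $j$.

**Lemma 4.** *For every composition $S$: (a) $\delta_{ij}(S)\ge0$; (b) $Q(S)\le W(S)^\alpha$; (c) $R(S)\le\alpha Q(S)$.*

*Proof.* (a) Take a smallest $S$ with $\delta_{ij}(S)<0$ for some $i,j$. Then $a_i(S)>a_i(S-j)$ and $a_j(S)>a_j(S-i)$. For any other member $k$,
$$u_k(S)-u_k(S-i)-u_k(S-j)+u_k(S-i-j)=\delta_{ij}(S)-\delta_{ij}(S-k)<0.$$
By minimality, both $u_k(S-i)$ and $u_k(S-j)$ are at least $u_k(S-i-j)$. Since $u\mapsto u^{-1/p}$ is decreasing and convex, it follows that
$$a_k(S)>a_k(S-i)+a_k(S-j)-a_k(S-i-j).$$
Summing over all members gives $1>2-\sum_ka_k(S-i-j)\ge1$, a contradiction.

(b) Take a smallest counterexample $S$, and write $W=W(S)$. For every $i$,
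$$u_i(S)>W^\alpha-(W-w_i)^\alpha\ge w_iW^p.$$
Since $w_i^{-1/p}/\theta_i=w_i$, this gives $a_i(S)<w_i/W$. The airtimes would then sum to less than $1$.

(c) We use induction, the case $|S|\le1$ being clear. Omit the argument $S$, and let $j$ minimize $a_j/u_j$. For $i\neq j$, convexity gives
$$a_i(S-j)=a_i\Big(1-\frac{\delta_{ij}}{u_i}\Big)^{-1/p}\ge a_i+\frac{a_i\delta_{ij}}{p\,u_i}.$$
Summing over $i\ne j$ yields $\sum_{i\ne j}(a_i/u_i)\delta_{ij}\le p\,a_j$. By (a) and the choice of $j$, we get $\sum_{i\ne j}\delta_{ij}\le p\,u_j$. Therefore
$$R(S)=R(S-j)+u_j+\sum_{i\ne j}\delta_{ij}\le\alpha Q(S-j)+\alpha u_j=\alpha Q(S).\qquad∎$$

For an association $\mu$, let $R(\mu)$, $Q(\mu)$ and $R^*(\mu)$ be the sums of $R$, $Q$ and $W^\alpha$ over its cells. With $n$ users,
$$\mathcal T(\mu)=(R(\mu)/n)^{-1/p},\qquad\mathcal T^*(\mu)=(R^*(\mu)/n)^{-1/p}.$$

*Part (i).* Every $1$-handover decreases $Q(\mu)$. The sequence thus ends in a stable association $\mu$, and Lemma 4 gives
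$$R(\mu)\le\alpha Q(\mu)\le\alpha Q(\mu_0)\le\alpha R^*(\mu_0).$$
This is the first inequality. The second follows from $\log\alpha\le\alpha-1$.

*Part (ii).* Let $\mu$ be stable, with compositions $S_f$. Let $\nu$ be any association, with compositions $O_f$. For a user $i$ with $\nu(i)=f$, its value $u_i$ under $\mu$ is at most $Q(S_f+\theta_{if})-Q(S_f)$. This follows from stability if $\mu(i)\ne f$, and from (a) if $\mu(i)=f$.

By (a), the increments of $Q$ do not decrease when the composition grows. Adding three copies of $O_f$ to $S_f$, one member at a time, and then using (b), we obtain
$$3\sum_{i:\,\nu(i)=f}u_i\le Q(S_f+O_f+O_f+O_f)\le\big(W(S_f)+3W(O_f)\big)^\alpha.$$
Sum over $f$. Minkowski's inequality and $R^*(\mu)\le R(\mu)$ give
$$(3R(\mu))^{1/\alpha}\le R(\mu)^{1/\alpha}+3R^*(\nu)^{1/\alpha}.$$
Since $3^{1/\alpha}-1>1/\alpha$, we conclude that $R(\mu)\le(3\alpha)^\alpha R^*(\nu)$. ∎

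## References

[1] M. Touati, R. El-Azouzi, M. Coupechoux, E. Altman and J.-M. Kelif, "Controlled matching game for resource allocation and user association in WLANs," arXiv:1510.00931, 2015.

[2] M. Pycia, "Stability and preference alignment in matching and coalition formation," *Econometrica*, 2012.

[3] M. Heusse, F. Rousseau, G. Berger-Sabbatel and A. Duda, "Performance anomaly of 802.11b," *IEEE INFOCOM*, 2003.

[4] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, 2000.

[5] E. Aryafar, A. Keshavarz-Haddad, M. Wang and M. Chiang, "RAT selection games in HetNets," *IEEE INFOCOM*, 2013.

[6] E. Monsef, A. Keshavarz-Haddad, E. Aryafar, J. Saniie and M. Chiang, "Convergence properties of general network selection games," *IEEE INFOCOM*, 2015.

[7] E. Even-Dar, A. Kesselman and Y. Mansour, "Convergence time to Nash equilibria," *ICALP*, 2003.

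[8] M. Gairing, B. Monien and K. Tiemann, "Routing (un-)splittable flow in games with player-specific linear latency functions," *ICALP*, 2006.

[9] T. Harks, M. Klimm and R. H. Möhring, "Characterizing the existence of potential functions in weighted congestion games," *Theory of Computing Systems*, 2011.

[10] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, 2012.

[11] T. Harks and M. Klimm, "Congestion games with variable demands," *Math. Oper. Res.*, 2016.

[12] H.-L. Chen, T. Roughgarden and G. Valiant, "Designing network protocols for good equilibria," *SIAM J. Computing*, 2010.

[13] R. Gopalakrishnan, J. R. Marden and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, 2014.

[14] G. Siialov, A. Suzdaltsev and I. Zhukov, "Congestion games with resource-dependent weights and weight-scaled payoff functions," arXiv:2612.37137, 2026.

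[15] P. Coucheney, C. Touati and B. Gaujal, "A distributed algorithm for fair and efficient user-network association in multi-technology wireless networks," arXiv:0809.3091, 2008.

[16] M. Hong and A. Garcia, "Mechanism design for base station association and resource allocation in downlink OFDMA network," arXiv:1204.6105, 2012.

[17] E. Kalai and D. Samet, "Monotonic solutions to general cooperative games," *Econometrica*, 1985.

[18] S. Hart and A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, 1989.

[19] K. Kollias and T. Roughgarden, "Restoring pure equilibria to weighted congestion games," *ACM Trans. Economics and Computation*, 2015.

[20] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, 1996.

[21] D. Scott, "Measurement structures and linear inequalities," *J. Mathematical Psychology*, 1964.

[22] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952, Section 2.24.

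[23] S. Turgut, "Catalytic transformations for bipartite pure states," *J. Physics A*, 2007.

[24] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler and T. Roughgarden, "The price of stability for network design with fair cost allocation," *SIAM J. Computing*, 2008.
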